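\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage{tikz}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\ZZZ}{\mathcal{Z}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\pa}{pa}

\title{Exact emulation of interventions\\ in sequential decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We show that data collected under unknown adaptive decisions
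  can be converted into an exactly IID sample from the post-intervention distribution,
  and we find the optimal rate of conversion.
  The setting is a causal diagram with finite-valued variables, hidden confounders,
  positive stable mechanisms, one decision variable (or several sharing a hidden parent),
  and an identifiable effect.
  Decisions may depend on the whole past,
  and their probabilities are bounded away from zero.
  When the frequencies of the observations converge,
  the supremum of the rates that can be guaranteed
  is an infimum of ratios of Kullback--Leibler divergences.
  Because of adaptivity, this infimum in general extends over distributions
  that no causal model can generate.
  Adaptivity turns out to cost nothing in the basic back-door and front-door graphs,
  whereas in the napkin graph it can reduce the rate from nearly 1 to nearly 0.
\end{abstract}

\section{Introduction}

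Most finite-sample methods for causal inference
need IID (independent and identically distributed) observations,
and this assumption fails as soon as the decision maker learns from experience.
Vovk and Wang \cite{VW:intervals} study the \emph{strong interpretation} of causal diagrams,
in which each decision may depend on the whole past in an unknown way.
Their motivation was that the conformal methods of \cite{VW:conformal}
do not carry over to this setting.
They construct confidence sequences for it under the back-door criterion
and leave open the front-door criterion and the napkin graph.

We ask whether the IID assumption can be restored.
Can a statistician who only watches the decision maker
produce a sequence distributed exactly as the outcomes of an experiment
in which the decision is set to a chosen value?
If so, how many experimental outcomes is one observation worth?

Sect.~\ref{sec:effect} defines such \emph{exact emulators} and states our assumptions:
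finite domains, positive stable mechanisms, an identifiable effect,
and one decision variable or several with a hidden common parent.
In Sect.~\ref{sec:rate} we show that exact emulators exist.
If the probabilities of the decisions are bounded away from zero
and the frequencies of the observations converge to $P$,
then every rate below an explicit positive number $C(P)$ is achievable.

In Sect.~\ref{sec:necessity} we show that no higher rate can be guaranteed.
The definition of $C(P)$ involves alternatives to $P$ that may violate
the inequality constraints implied by the diagram,
and the main point of that section is that an exact emulator has to guard against them.
Sect.~\ref{sec:price} draws the consequences.
For the basic back-door and front-door graphs,
the optimal rate is the same as if the data were known to be IID.
For the napkin graph, there are distributions at which the two rates
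are arbitrarily close to 0 and 1, respectively.
Sect.~\ref{sec:applications} transfers confidence sequences and conformal predictors
to the strong interpretation,
and Sect.~\ref{sec:conclusion} lists open questions.

Exact simulation from an IID source with an unknown law
is the subject of the theory of Bernoulli factories \cite{vonNeumann,KeaneOBrien}.
That theory covers rational functions \cite{MosselPeres,Morina},
and so identification formulas when the data are IID.
Nacu and Peres \cite[Question~2]{NacuPeres} ask about the rates of such factories,
and Mendo \cite{Mendo} bounds their cost by means of Fisher information;
Kullback--Leibler divergences appear as costs of sequential simulation in \cite{MorrisStrack}.
Our sources are closer to those of Santha and Vazirani \cite{SanthaVazirani},
where an adversary picks the law of each observation.
For a known set of available laws,
Beigi, Etesami, and Gohari \cite{Beigi} use martingales to extract almost fair bits.
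In our problem the set of available laws is unknown,
the target depends on it, and no error is allowed.
Memory is known to let a source imitate the convex hull of a hidden-variable model
\cite{Weilenmann};
we will see that exactness brings in affine hulls.
Approximate resampling from post-intervention distributions is discussed in \cite{LittleBadawy}.

\section{Causal effects and emulators}
\label{sec:effect}

We are given a directed acyclic graph whose vertices are
observed variables, forming a set $V$, and hidden variables.
Hidden variables have no parents.
Each observed variable has a known finite domain with at least two elements.
The product of the domains of the variables in $B\subseteq V$ is $\Omega_B$,
and $\Omega:=\Omega_V$.
We write $\pa(B)$ for the set of all observed parents of elements of $B$;
it may intersect $B$.

A \emph{model} specifies finite domains for the hidden variables, of any sizes,
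and a positive \emph{mechanism} for each variable,
i.e., its conditional distribution given its parents.
The resulting distribution on $\Omega$ is the \emph{law} of the model,
and $\PPP$ is the set of the laws of all models.
The \emph{kernels} of a model are
\[
  Q[B](v)
  :=
  \sum_h P(h)\prod_{i\in B}P(v_i\mid v_{\pa(i)},h),
  \qquad B\subseteq V,\quad v\in\Omega,
\]
where $h$ ranges over the values of the hidden variables.
In particular, $Q[V]$ is the law.

Two observed variables are \emph{linked} if they have a hidden common parent.
The \emph{districts} of $B\subseteq V$ are its connected components under this relation.
A set $B'\subseteq B$ is \emph{ancestral in $B$} if $\pa(B')\cap B\subseteq B'$.
The following properties \cite{TianPearl} follow directly from the definition
and do not need positivity:
\begin{itemize}
\item[(K1)]
  $Q[\emptyset]=1$, and $Q[B]$ depends only on $v_{B\cup\pa(B)}$;
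\item[(K2)]
  $Q[B']=\sum_{v_{B\setminus B'}}Q[B]$ if $B'$ is ancestral in $B$;
\item[(K3)]
  $Q[B]$ is the product of $Q[T]$ over the districts $T$ of $B$.
\end{itemize}
A set is \emph{reachable} if it can be obtained from $V$
by repeatedly passing to ancestral subsets and districts.
The kernels of reachable sets are determined by the law.

Let $X,Y\subseteq V$ be disjoint and non-empty; they are the \emph{decision} and the \emph{outcome}.
We assume throughout that $X$ is a single variable
or a set of variables with a hidden common parent.
Fix $\tilde x\in\Omega_X$ and set $\mathbf{Y}:=\Omega_Y$.
Let $D$ consist of $Y$ and all observed variables
from which there is a directed path to $Y$ avoiding $X$.
The \emph{causal effect} is the distribution
\begin{equation}\label{eq:effect}
  \theta(y)
  :=
  P(y\mid\Do(\tilde x))
  =
  \sum_{v_{D\setminus Y}}\;
  \prod_{T\text{ district of }D}Q[T](v),
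  \qquad v_X=\tilde x,\quad v_Y=y.
\end{equation}
We also assume throughout that the effect is \emph{identifiable},
meaning that all districts of $D$ are reachable.
This is the condition under which the complete identification algorithm succeeds
\cite{ShpitserPearl,HuangValtorta}.
It covers the back-door and front-door criteria
and the graph in Figure~\ref{fig:napkin}.

\begin{figure}
  \begin{center}
    \begin{tikzpicture}
      \node (W) at (0,0) {$W$};
      \node (Z) at (2,0) {$Z$};
      \node (X) at (4,0) {$X$};
      \node (Y) at (6,0) {$Y$};
      \node (U) at (3,1.1) {$U$};
      \node (U2) at (2,-1) {$U'$};
      \draw [->] (W) -- (Z);
      \draw [->] (Z) -- (X);
      \draw [->] (X) -- (Y);
      \draw [->,dashed] (U) -- (W);
      \draw [->,dashed] (U) -- (Y);
      \draw [->,dashed] (U2) -- (W);
      \draw [->,dashed] (U2) -- (X);
    \end{tikzpicture}
  \end{center}
  \caption{The napkin graph, with hidden variables $U$ and $U'$}
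  \label{fig:napkin}
\end{figure}

Under the strong interpretation,
observations $O_1,O_2,\ldots\in\Omega$ are generated as follows.
A model is fixed.
At each step the hidden variables are drawn afresh,
and the variables outside $X$ follow their mechanisms in the model.
The mechanisms of the variables in $X$ are chosen by the decision maker
as an arbitrary function of everything that happened at the previous steps.
Like any mechanisms, they may use the current values of hidden parents.
We call the resulting process a \emph{source}.
It is \emph{regular} if all probabilities in the chosen mechanisms
are bounded below by a positive constant.

An \emph{emulator} reads $O_1,O_2,\dots$ and, after each observation,
outputs finitely many (perhaps zero) elements of $\mathbf{Y}$.
It may use its own independent random numbers.
It knows the graph, $\Omega$, and $\tilde x$,
but neither the model nor the decision maker's strategy.
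The emulator is \emph{exact} if, for every regular source,
its output is almost surely infinite and is an IID sequence with distribution $\theta$.
We let $M_N$ be the number of outputs produced from the first $N$ observations.

Here is an exact emulator for the napkin graph, where
\begin{equation}\label{eq:napkin}
  \theta(y)
  =
  \frac{\sum_w P(w)P(\tilde x,y\mid z,w)}{\sum_w P(w)P(\tilde x\mid z,w)}
\end{equation}
for every $z$.
Fix $z$.
Read an observation and discard it unless $Z=z$ and $X=\tilde x$.
If it is kept and has $W=w$,
then for each $w'\ne w$ in turn
wait for a new observation with $W=w'$ and check whether it has $Z=z$.
If all checks succeed, output the $Y$ of the kept observation.
Then start again.
The probability that an attempt outputs $y$
is $\prod_{w'}P(z\mid w')$ times the numerator of \eqref{eq:napkin}.
The numerator changes from step to step,
but it is always proportional to $\theta(y)$.
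This emulator discards most of its input, and we now turn to the best possible rate.

\section{The achievable rate}
\label{sec:rate}

Call a reachable set, and its kernel, \emph{stable} if the set is disjoint from $X$.
The decision maker cannot affect the stable kernels.
Let $\LLL$ be the set of all positive distributions $P$ on $\Omega$
for which there are functions $Q[B]$, indexed by the reachable sets, such that
\begin{itemize}
\item
  $Q[V]=P$ and (K1)--(K3) hold, and
\item
  the stable $Q[B]$ coincide with the stable kernels of some model.
\end{itemize}
The first condition defines the nested Markov model \cite{EvansRichardson}.
The second condition does not require
the kernels involving $X$ to come from any model.
Therefore, $\PPP\subseteq\LLL$, and the inclusion can be strict.
Formula \eqref{eq:effect} defines $\theta(P)$ for all $P\in\LLL$.
For $P\in\LLL$, set
\begin{equation}\label{eq:C}
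  C(P)
  :=
  \inf_{P'\in\LLL:\ \theta(P')\ne\theta(P)}
  \frac{\KL(P,P')}{\KL(\theta(P),\theta(P'))},
\end{equation}
where $\KL(p,p'):=\sum p\ln(p/p')$.
The results of this section are proved in Appendix~\ref{app:1}.

\begin{theorem}\label{thm:rate}
  Under the assumptions of Sect.~\ref{sec:effect},
  for every $\epsilon\in(0,1)$ there is an exact emulator with the following property.
  Suppose the source satisfies $\P(O_n=v\mid\mathrm{past})\ge\epsilon$ for all $n$ and $v$.
  Then, almost surely on the event that the frequencies of $O_1,\dots,O_N$ converge,
  their limit $P$ belongs to $\LLL$ and
  \[
    \liminf_{N\to\infty}\frac{M_N}{N}
    \ge
    (1-\epsilon)C(P)
    >
    0.
  \]
\end{theorem}

Every regular source satisfies the condition of the theorem for all small $\epsilon$.
Neither this condition nor the convergence of frequencies is needed for exactness.
The limit $P$ may be random, the convergence may be arbitrarily slow,
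and the decision mechanisms themselves need not converge.

The next proposition computes $C(P)$ in a simple case.

\begin{proposition}\label{prop:Kish}
  Consider the graph with arrows $Z\to X$, $Z\to Y$, $X\to Y$ and no hidden variables.
  If $Y$ is binary and $P(y\mid\tilde x,z)=1/2$ for all $y$ and $z$, then
  \[
    C(P)=\left(\sum_z\frac{P(z)}{P(\tilde x\mid z)}\right)^{-1}.
  \]
\end{proposition}

This is Kish's \cite{Kish} effective sample size, per observation,
for inverse probability weights.
Suppose $P(z)$ takes the values $0.99$ and $0.01$
and the corresponding $P(\tilde x\mid z)$ are $0.5$ and $0.01$.
Matching each value of $Z$ with an unused observation that has this value and $X=\tilde x$
gives one output per 100 observations.
Theorem~\ref{thm:rate} gives one per 3.

\section{The necessity of impossible laws}
\label{sec:necessity}

A distribution $P'\in\LLL\setminus\PPP$ is not the law of any model,
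and the definition of exactness makes no demands
on the behaviour of an emulator on IID data from $P'$.
One might therefore expect to improve Theorem~\ref{thm:rate}
by removing such $P'$ from \eqref{eq:C}.
This cannot be done.
(The remaining results are proved in Appendix~\ref{app:2}.)

\begin{theorem}\label{thm:necessity}
  Under the assumptions of Sect.~\ref{sec:effect},
  let the observations be IID with law $P\in\PPP$.
  Then every exact emulator satisfies
  \[
    \limsup_{N\to\infty}\frac{M_N}{N}\le C(P)
    \quad\text{almost surely}.
  \]
\end{theorem}

The reason is as follows.
We can enrich the hidden variables of any model, without changing its kernels,
so that the decision maker can move the law a little in every direction
that preserves (K1)--(K3) and the stable kernels.
The decision maker can do so at a single step, after any chosen history.
Exactness then gives linear equations for the conditional distribution of the output.
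Being linear, these equations continue to hold for large moves,
including moves that lead outside $\PPP$.

\section{The price of adaptivity}
\label{sec:price}

For comparison, call an emulator \emph{IID-exact}
if it has the property required of an exact emulator
whenever the observations are IID with a law in $\PPP$.
Define $C_0(P)$ by \eqref{eq:C} with $\PPP$ in place of $\LLL$.
Our proofs include the case in which no mechanism is adaptive:
Theorems~\ref{thm:rate} and~\ref{thm:necessity} hold
for IID-exact emulators and IID observations with $C_0$ in place of $C$.
So the price of adaptivity is the gap between $C_0(P)$ and $C(P)$.

\begin{theorem}\label{thm:price}
  (a)
  Suppose the graph has no hidden variables,
  or is the front-door graph $X\to Z\to Y$ with a hidden common parent of $X$ and $Y$.
  Then $C(P)=C_0(P)$ for all $P\in\PPP$.

  (b)
  Consider the napkin graph with four-valued $W$ and binary $Z$, $X$, and $Y$.
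  For every $\gamma>0$ there is $P\in\PPP$ such that
  $C_0(P)>1-\gamma$ and $C(P)<\gamma$.
\end{theorem}

In part (b) the decision is $\tilde x$ nearly all the time.
An IID-exact emulator can take advantage of the inequality $\theta(y)\ge P(\tilde x,y)$,
which then almost determines $\theta$.
This inequality holds at every step under the strong interpretation too.
However, it fails on $\LLL$, and so an exact emulator cannot benefit from it.
The loss is incurred even when the decision maker does not adapt at all.

\begin{remark}
  Theorem~\ref{thm:price}(b) is about exact emulation,
  including the requirement that the output be infinite.
  It does not say that confidence intervals become wider by a comparable factor.
\end{remark}

\section{Applications to confidence sequences and prediction}
\label{sec:applications}

If a source is not regular (for example, the decision $\tilde x$ is eventually abandoned),
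the output of an exact emulator may be finite.
It is still safe to use.

\begin{corollary}\label{cor:safe}
  Consider an exact emulator, any source (regular or not),
  and any set $\mathcal{B}$ of finite sequences in $\mathbf{Y}$.
  The probability that the output has a prefix in $\mathcal{B}$
  is at most the probability that an IID sequence with distribution $\theta$ has one.
\end{corollary}

Take for $\mathcal{B}$ the set of sequences on which
a given $(1-\delta)$-confidence sequence for IID data misses $\theta(y)$.
Applying that confidence sequence to the output
gives a $(1-\delta)$-confidence sequence under the strong interpretation.
Under the conditions of Theorem~\ref{thm:rate},
the Bernoulli confidence sequence of \cite[Appendix~A]{VW:intervals}
then has half-width $O(\sqrt{\ln\ln N/(C(P)N)})$.
This covers the front-door criterion and the napkin graph.
Unlike those in \cite{VW:intervals},
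these intervals are randomized and their widths are expressed in terms of $M_N$.

Next, fix $m$ and wait for $m$ outputs.
Any confidence interval or conformal predictor for $m$ IID observations can be applied to them.
For example, let $\#y$ be the number of these outputs equal to $y$,
let $Y^*$ be an independent outcome under the intervention,
and let $\nu$ be any fixed distribution on $\mathbf{Y}$.
Then $\nu(Y^*)(m+1)/(\#Y^*+1)$, set to 0 if there are fewer than $m$ outputs,
has expectation at most 1, as required for conformal e-prediction \cite{VW:conformal}.
No iterated logarithm appears.
This is consistent with \cite[Sect.~6]{VW:intervals},
since the number of observations used is random.

\section{Conclusion}
\label{sec:conclusion}

Under the assumptions of Sect.~\ref{sec:effect},
an experiment can be emulated exactly under the strong interpretation,
and \eqref{eq:C} is the optimal rate.
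Several questions remain open.
\begin{itemize}
\item
  Which graphs satisfy $C=C_0$, and for which is $C_0/C$ bounded?
\item
  Our fast emulators come from an existence proof, and their guarantee is asymptotic.
  Are there computationally efficient ones that perform well for moderate $N$?
\item
  Is there a single exact emulator attaining the rate $C(P)$ itself
  for all regular sources with converging frequencies?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Beigi}
S.~Beigi, O.~Etesami, and A.~Gohari.
Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources.
\emph{SIAM Journal on Computing}, 46:1--36, 2017.

\bibitem{Evans}
R.~J. Evans.
Margins of discrete Bayesian networks.
\emph{Annals of Statistics}, 46:2623--2656, 2018.

\bibitem{EvansRichardson}
R.~J. Evans and T.~S. Richardson.
Smooth, identifiable supermodels of discrete DAG models with latent variables.
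\emph{Bernoulli}, 25:848--876, 2019.

\bibitem{Grunwald}
P.~Gr\"unwald, R.~de Heide, and W.~M. Koolen.
Safe testing.
\emph{Journal of the Royal Statistical Society B}, 86:1091--1128, 2024.

\bibitem{HuangValtorta}
Y.~Huang and M.~Valtorta.
Pearl's calculus of intervention is complete.
In \emph{Proceedings of UAI}, 2006.

\bibitem{KeaneOBrien}
M.~S. Keane and G.~L. O'Brien.
A Bernoulli factory.
\emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219, 1994.

\bibitem{Kish}
L.~Kish.
\emph{Survey Sampling}.
Wiley, 1965.

\bibitem{LittleBadawy}
M.~A. Little and R.~Badawy.
Causal bootstrapping.
arXiv:1910.09648, 2019.

\bibitem{Mendo}
L.~Mendo.
An asymptotically optimal Bernoulli factory for certain functions
that can be expressed as power series.
arXiv:1612.08923, 2016.

\bibitem{Morina}
G.~Morina, K.~{\L}atuszy\'nski, P.~Nayar, and A.~Wendland.
From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains.
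arXiv:1912.09229, 2019.

\bibitem{MorrisStrack}
S.~Morris and P.~Strack.
The Wald problem and the relation of sequential sampling and ex-ante information costs.
Working paper, 2019.

\bibitem{MosselPeres}
E.~Mossel and Y.~Peres.
New coins from old: computing with unknown bias.
\emph{Combinatorica}, 25:707--724, 2005.

\bibitem{NacuPeres}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15:93--115, 2005.

\bibitem{vonNeumann}
J.~von Neumann.
Various techniques used in connection with random digits.
\emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\bibitem{SanthaVazirani}
M.~Santha and U.~V. Vazirani.
Generating quasi-random sequences from semi-random sources.
\emph{Journal of Computer and System Sciences}, 33:75--87, 1986.

\bibitem{ShaferVovk}
G.~Shafer and V.~Vovk.
\emph{Game-Theoretic Foundations for Probability and Finance}.
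Wiley, 2019.

\bibitem{ShpitserPearl}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian causal models.
In \emph{Proceedings of AAAI}, 2006.

\bibitem{TianPearl}
J.~Tian and J.~Pearl.
On the testable implications of causal models with hidden variables.
In \emph{Proceedings of UAI}, 2002.

\bibitem{VW:conformal}
V.~Vovk and R.~Wang.
Conformal e-prediction in the presence of confounding.
arXiv:2603.11134, 2026.

\bibitem{VW:intervals}
V.~Vovk and R.~Wang.
Confidence intervals for causal effects in sequential decision making.
arXiv:2605.25687, 2026.

\bibitem{Weilenmann}
M.~Weilenmann, C.~Budroni, and M.~Navascu\'es.
Memory attacks in network nonlocality and self-testing.
\emph{Quantum}, 9, 2025.
\end{thebibliography}

\appendix
\section{Proofs for Sect.~\ref{sec:rate}}
\label{app:1}

Let $A$ be the set of variables whose mechanisms are adaptive:
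$A:=X$ under the strong interpretation
and $A:=\emptyset$ in the IID setting of Sect.~\ref{sec:price}.
From now on ``stable'' means reachable and disjoint from $A$;
for $A=\emptyset$ this makes $\LLL=\PPP$.
In both cases, at most one district of any set meets $A$.
We fix a topological order of $V$ and write $B_{\le i}$ and $B_{<i}$
for the corresponding initial parts of $B\subseteq V$.
The Euclidean norm is $|\cdot|$.

\subsection*{Parameters}

Our first lemma is a variant of the parametrization of Evans and Richardson \cite{EvansRichardson}.
Call a reachable set \emph{intrinsic} if it has exactly one district.
For an intrinsic $S$, let $\ZZZ_S$ be the linear space of functions of $v_{S\cup\pa(S)}$
whose sum over $v_i$ is zero for each $i\in S\setminus\pa(S)$.
We split $\zeta=(\zeta_S)\in\prod_S\ZZZ_S$ as $\zeta=(a,u)$,
where $a\in\R^d$ collects the components with stable $S$ and $u$ the others.

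\begin{lemma}\label{lem:param}
  The formula
  \begin{equation}\label{eq:param}
    \zeta_S
    =
    \sum_{J\subseteq S\setminus\pa(S)}
    \frac{(-1)^{|J|}}{|\Omega_J|}\,Q[S\setminus J]
  \end{equation}
  defines a bijection between $\prod_S\ZZZ_S$
  and the families of real functions $Q[B]$, $B$ reachable, that satisfy (K1)--(K3).
  Each $Q[B]$ is polynomial in $(a,u)$ and affine in $u$,
  and it depends only on $a$ if $B$ is stable.
  If $P:=Q[V]$ is positive, then $Q[B]\ge P$ for all reachable $B$,
  and $\zeta$ is given by a fixed smooth function of $P$.
\end{lemma}

\begin{proof}
  By (K2), the right-hand side of \eqref{eq:param} is obtained from $Q[S]$
  by subtracting the average over $v_i$, successively for each $i\in S\setminus\pa(S)$.
  So it belongs to $\ZZZ_S$.

  Conversely, given $\zeta$, the equations $Q[\emptyset]=1$, \eqref{eq:param}, and (K3)
  define all $Q[B]$ by induction on $|B|$.
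  The same induction gives (K1) and the stated dependence on $(a,u)$;
  at most one factor in (K3) involves $u$.
  For (K2), it suffices to show $\sum_{v_i}Q[B]=Q[B\setminus\{i\}]$ for $i\in B\setminus\pa(B)$.
  If $B$ has several districts, only the factor containing $i$ depends on $v_i$,
  and we apply the inductive assumption to it.
  If $B=S$ is intrinsic, sum \eqref{eq:param} over $v_i$.
  The left-hand side gives 0.
  For non-empty $J\not\ni i$, the terms for $J$ and $J\cup\{i\}$ cancel by the inductive assumption.
  The terms for $\emptyset$ and $\{i\}$ give the required equality.

  Now suppose $Q[B]>0$.
  The kernels of its ancestral subsets are given by (K2) and are at least $Q[B]$.
  If $T$ is a district of $B$, (K3) gives
  \begin{equation}\label{eq:ratio}
    \frac{Q[B_{\le i}]}{Q[B_{<i}]}=\frac{Q[T_{\le i}]}{Q[T_{<i}]},
    \qquad i\in T.
  \end{equation}
  So $Q[T]$ is the product of the left-hand sides over $i\in T$.
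  These ratios lie in $(0,1]$ and their product over $i\in B$ is $Q[B]$, whence $Q[T]\ge Q[B]$.
  Starting from $B=V$, we obtain the last statement.
\end{proof}

Write $P(a,u)$ for $Q[V]$ and $\theta(a)$ for \eqref{eq:effect}.
Let $H\subseteq\R^d$ be the set of the values of $a$ in all models,
and let $L_a$ be the affine space of all $P(a,u)$ as $u$ varies.
Then $\LLL$ consists of the positive elements of the spaces $L_a$, $a\in H$.
For any source, the conditional law of $O_n$ given the past lies in $L_a$,
where $a$ is the parameter of the model.

For $a\in H$, the affine map $u\mapsto P(a,u)$ is injective,
since it is injective on the non-empty open set where $P(a,u)>0$.
So the linear span of $L_a$ has constant dimension,
and the orthogonal projection $\Pi_a$ of $\R^\Omega$ onto $L_a^\perp$ is smooth in $a$.

The next lemma uses parity perturbations similar to those in \cite{ShpitserPearl,Evans}.
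Its second statement is the key to Theorem~\ref{thm:necessity}.

\begin{lemma}\label{lem:open}
  The set $H$ is open.
  For each $a\in H$ there is a model, with parameters $(a,u_0)$,
  in which every $P(a,u)$ with $u$ close enough to $u_0$ can be obtained
  by replacing the mechanisms of the variables in $A$ with other positive mechanisms.
\end{lemma}

\begin{proof}
  First, $\ZZZ_S$ is spanned by the products $\prod_{i\in S}f_i$ that it contains,
  where $f_i$ is a function of $(v_i,v_{\pa(i)})$ with zero sum over $v_i$.
  Indeed, $\ZZZ_S$ is spanned by the functions
  $1_{\{v_{\pa(S)}=v^*_{\pa(S)}\}}\prod_{i\in S\setminus\pa(S)}\chi_i(v_i)$
  with $v^*\in\Omega$ and zero-sum $\chi_i$.
  Such a function is obtained by choosing zero-sum $\chi_i$ with $\chi_i(v^*_i)=1$
  for $i\in S\cap\pa(S)$
  and setting $f_i:=\chi_i(v_i)1_{\{v_{\pa(i)}=v^*_{\pa(i)}\}}$ for all $i\in S$.

  List bases of all the spaces $\ZZZ_S$ consisting of such products,
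  $F_j=\prod_{i\in S_j}f_{ji}$.
  For each $j$ choose $i_j\in S_j$, taking it in $A$ if $S_j$ meets $A$,
  and choose a spanning tree of links on $S_j$.
  Start from any model with parameter $a$.
  For each $j$ and each edge of its tree,
  append an independent uniform random sign to a hidden common parent of the two ends.
  Let $\sigma_{ji}$ be the product of the signs on the edges of the $j$th tree at $i$.
  For $I\subseteq S_j$, the mean of $\prod_{i\in I}\sigma_{ji}$
  is 1 if $I$ is empty or equal to $S_j$, and 0 otherwise.

  Add $\sum_{j:i\in S_j}c_{ji}\sigma_{ji}f_{ji}$ to the mechanism of each $i\in V$,
  where $c_{ji}:=t_j$ if $i=i_j$ and $c_{ji}:=c$ otherwise.
  For a small constant $c>0$ and all small $t=(t_j)$, this defines a model.
  Expand the product defining its kernel $Q_t[B]$.
  A term survives averaging over the signs
  only if each $j$ is used by all variables in $S_j$ or by none.
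  Hence
  \[
    Q_t[B]=Q[B]+\sum_{j:S_j\subseteq B}t_j\,c^{|S_j|-1}F_j\,Q[B\setminus S_j]+O(|t|^2).
  \]
  At $t=0$, the derivative $\partial\zeta_S/\partial t_j$ is therefore zero unless $S_j\subseteq S$,
  and it is $c^{|S|-1}F_j$ if $S_j=S$.
  So the Jacobian of $t\mapsto\zeta$ is block triangular with invertible diagonal blocks,
  and $H$ contains a neighbourhood of $a$.
  The same is true of the Jacobian of $u$ with respect to those $t_j$ for which $S_j$ meets $A$.
  These $t_j$ enter only the mechanisms of $A$,
  so the model with $t=0$ satisfies the second statement.
\end{proof}

\subsection*{Slow exact sampling}

For $a\in H$, an \emph{$a$-source} is any process whose conditional laws given the past
lie in $L_a$ and are bounded below by a positive constant.
Here the past includes the random numbers that the emulator has already used.
Every regular source is an $a$-source, and our emulator will be exact for all $a$-sources.
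The procedures below start at stopping times,
and statements about their results are conditional on the past at the start.

\begin{lemma}\label{lem:probe}
  There is a deterministic procedure that, for every $a$-source, terminates almost surely
  and returns an element of a finite set $\mathbf{R}$ (a \emph{probe})
  whose distribution $\mu_a$ is positive and depends only on $a$.
  Moreover:
  \begin{itemize}
  \item[(i)]
    some function $e:\mathbf{R}\to\R^d$ has mean $a$ under $\mu_a$ for all $a\in H$;
  \item[(ii)]
    $\min\theta(a)\ge\min\mu_a$;
  \item[(iii)]
    there is a constant $\ell$ such that, if the procedure is run repeatedly
    on a source with conditional probabilities at least $\epsilon$,
    any $\ell$ consecutive observations complete a probe
    with conditional probability at least $\epsilon^\ell$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $\epsilon$ be a lower bound for the source.
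  The set $\mathcal{U}:=\{u:P(a,u)\ge\epsilon\}$ is compact and convex,
  and all reachable kernels are at least $\epsilon$ on it.
  For each reachable $B$ we construct a \emph{$B$-sampler}, which does not know $a$ or $\epsilon$.
  It takes an input $c\in\Omega$, terminates almost surely,
  and returns $v_B$ with distribution $Q[B](\cdot,c_{V\setminus B})$
  evaluated at $(a,u)$, for some $u\in\mathcal{U}$ that may depend on $c$ and the past.

  The $V$-sampler returns the next observation.
  Suppose we have a $B$-sampler.
  For an ancestral subset of $B$ we just drop coordinates.
  Let $T$ be a district of $B$.

  Suppose $T$ is stable.
  We draw $v_i$, $i\in T$, in order.
  To draw $v_i$, call the $B$-sampler until its result agrees on $B_{<i}$
  with the values already drawn (on $T$) and with $c$ (outside $T$),
  and take coordinate $i$ of that result.
  Each call succeeds with probability at least $\epsilon$.
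  Given success, $v_i$ has distribution \eqref{eq:ratio}, which does not depend on $u$.
  The product of these distributions is $Q[T]$.

  Suppose $T$ meets $A$.
  Then the other districts $T'$ of $B$ are stable, and we have samplers for them.
  Set $F(v_T):=\prod_{T'}Q[T'](v_T,c_{V\setminus T})$.
  We can toss a coin with probability of heads $F(v_T)$
  by calling each $T'$-sampler with input $(v_T,c_{V\setminus T})$
  and checking that it returns $c_{T'}$.
  An attempt consists in calling the $B$-sampler
  and, if its result $v_B$ agrees with $c$ on $B\setminus T$,
  tossing an $F(v'_T)$-coin for every $v'_T\ne v_T$.
  If all coins show heads, we return $v_T$; in all other cases we make a new attempt.
  By (K3), an attempt returns $v_T$ with probability
  \[
    Q[T](v_T,c_{V\setminus T})\prod_{v'_T\in\Omega_T}F(v'_T),
  \]
  the first factor being evaluated at some $u\in\mathcal{U}$.
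  The product is a positive constant, the same for all attempts.
  So the procedure terminates,
  and its result is distributed as a mixture of the kernels $Q[T]$ over $u\in\mathcal{U}$.
  Since $Q[T]$ is affine in $u$, this mixture is $Q[T]$ at a point of $\mathcal{U}$.

  A probe is the list of the results of calling the $B$-sampler
  once for every stable $B$ and every $c\in\Omega$.
  These results are independent, and their distributions depend only on $a$.
  Each stable $Q[B](c)$ is the probability of an event under $\mu_a$,
  so \eqref{eq:param} gives (i).
  Each summand in \eqref{eq:effect} is the probability of a non-empty event, which gives (ii).
  Finally, the procedure has finitely many states, say $\ell$.
  It terminates almost surely on IID observations with a law in $\PPP$,
  so from each state that it can visit some sequence of observations leads to termination.
  A shortest such sequence has length at most $\ell$, which gives (iii).
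\end{proof}

Successive probes are IID.
We will apply to them the following multivariate form
of the sufficiency part of Keane and O'Brien's theorem \cite{KeaneOBrien}.

\begin{lemma}\label{lem:factory}
  Let $\Phi_a$ be a distribution on a finite set that is continuous in $a\in H$,
  and suppose $\min\Phi_a\ge c(\min\mu_a)^j$ for some $c>0$, some integer $j\ge1$, and all $a\in H$.
  Then there is a randomized procedure that, for every $a\in H$,
  uses almost surely finitely many probes and returns a draw from $\Phi_a$.
\end{lemma}

\begin{proof}
  After $m$ probes, let $H_m$ be the set of $a'\in H$ for which $\mu_{a'}$
  is within $m^{-1/3}$ of the observed frequencies in each coordinate.
  Stop at the first $m\ge m_0$ at which every element of $\mathbf{R}$
  has occurred at least $2j$ times, $H_m\ne\emptyset$,
  and $\Phi_{a'}\le2\Phi_{a''}$ for all $a',a''\in H_m$.
  Then draw from $\Phi_{a'}$ for some $a'\in H_m$.
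  Almost surely $a\in H_m$ from some $m$ on,
  and $H_m$ shrinks to $a$ by Lemma~\ref{lem:probe}(i), so we do stop.
  The probability of stopping at $m$ with $a\notin H_m$ is at most
  \[
    \min\left\{2|\mathbf{R}|\exp(-2m^{1/3}),\,(m\min\mu_a)^{2j}\right\}
    \le
    (2|\mathbf{R}|)^{1/2}\exp(-m^{1/3})\,m^j(\min\mu_a)^j.
  \]
  For a large $m_0$, the sum over $m\ge m_0$ is at most $c(\min\mu_a)^j$ for all $a$.
  So the distribution $\Psi_a$ of the result satisfies $\Psi_a\le3\Phi_a$.
  The coordinates of $\Psi_a$ are increasing limits of polynomials in $\mu_a$ and sum to 1,
  and so they are continuous.

  Write $\Phi=\frac14\Psi+\frac34\Phi'$.
  Then $\Phi'\ge\Phi/3$ satisfies the conditions of the lemma.
  Iterating, we get $\Phi=\sum_{i\ge0}\frac14(\frac34)^i\Psi^{(i)}$,
  where we can sample from each $\Psi^{(i)}$.
  It remains to draw $i$ from this geometric distribution.
\end{proof}

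\subsection*{Properties of $C$}

Let $k:=|\mathbf{Y}|-1$.
In vector formulas we represent a distribution on $\mathbf{Y}$ by its first $k$ coordinates,
and we set $\Gamma(\theta):=\operatorname{diag}(\theta)-\theta\theta^\top$.

\begin{lemma}\label{lem:C}
  The function $C$ is positive, finite, and upper semicontinuous on $\LLL$.
  Let $P_0=P(\zeta_0)\in\LLL$, $\theta_0:=\theta(P_0)$, and $0<\rho<C(P_0)$.
  \begin{itemize}
  \item[(i)]
    There is $\psi:\Omega\to\R^k$ such that $\sum_vP_0(v)\psi(v)=0$,
    $\sum_v\psi(v)\,\partial_\zeta P(v)=\partial_\zeta\theta$ at $\zeta_0$,
    and the matrix $\Gamma(\theta_0)-\rho\sum_vP_0(v)\psi(v)\psi(v)^\top$ is positive definite.
  \item[(ii)]
    There is a constant $c$ such that
    \begin{equation}\label{eq:uniform}
      \rho\KL(s,\theta(P'))\le\KL(q,P')+c|q-P_1|^2+c|s-\theta(P_1)|^2
    \end{equation}
    for all $P'\in\LLL$,
    all distributions $q$ and all $P_1\in\LLL$ in a neighbourhood of $P_0$,
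    and all distributions $s$ in a neighbourhood of $\theta_0$.
  \end{itemize}
\end{lemma}

\begin{proof}
  The function $C$ is finite since $\theta$ is not constant,
  and upper semicontinuous since each ratio in \eqref{eq:C}
  is defined and continuous on an open set of $P$.
  For $P'$ near $P_0$, smoothness gives $\KL(\theta_0,\theta(P'))=O(\KL(P_0,P'))$.
  For the other $P'$, $\KL(P_0,P')$ is bounded away from zero
  and is at least $(\min P_0)\ln(1/\min P')-\ln|\Omega|$.
  Also $\min\theta(P')\ge(\min P')^{|V|}$ by Lemma~\ref{lem:param},
  so $\KL(\theta_0,\theta(P'))\le|V|\ln(1/\min P')$.
  Hence $C(P_0)>0$.

  Use the norms $\|x\|^2:=\sum_vx(v)^2/P_0(v)$ on $\R^\Omega$
  and $\|x\|^2:=x^\top\Gamma(\theta_0)^{-1}x$ on $\R^k$.
  We have $\KL(p,p')\sim\|p-p'\|^2/2$ as $p$ and $p'$ both tend to $P_0$, or both to $\theta_0$.
  Since $H$ is open, we can let $P'\to P_0$ in \eqref{eq:C}
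  along any direction $z$ in the parameter space.
  This gives
  \begin{equation}\label{eq:Fisher}
    C(P_0)\,\|(\partial_\zeta\theta)z\|^2\le\|(\partial_\zeta P)z\|^2,
  \end{equation}
  the derivatives being taken at $\zeta_0$.
  By Lemma~\ref{lem:param}, $\partial_\zeta P$ is injective.

  (i)
  The linear map $(\partial_\zeta P)z\mapsto(\partial_\zeta\theta)z$ has norm at most $C(P_0)^{-1/2}$.
  Extend it by zero on the $\|\cdot\|$-orthogonal complement of its domain, which contains $P_0$,
  and write the extension as $x\mapsto\sum_vx(v)\psi(v)$.
  The bound on its norm says that $\sum_vP_0(v)\psi(v)\psi(v)^\top\preceq\Gamma(\theta_0)/C(P_0)$.

  (ii)
  Take $\rho_1\in(\rho,C(P_0))$.
  By \eqref{eq:Fisher} and the continuity of the derivatives,
  $\rho_1\|\theta(P')-\theta(P_1)\|^2\le\|P'-P_1\|^2$ for $P',P_1\in\LLL$ near $P_0$.
  Thus
  \[
    \|s-\theta(P')\|
    \le
    \rho_1^{-1/2}\|q-P'\|+\rho_1^{-1/2}\|q-P_1\|+\|s-\theta(P_1)\|.
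  \]
  Squaring and using $(x+x')^2\le(1+\gamma)x^2+(1+1/\gamma)x'^2$ with a small $\gamma>0$,
  we obtain \eqref{eq:uniform} for $P'$ in some neighbourhood of $P_0$.
  Outside it, $\KL(P_0,P')$ is bounded away from zero.
  If $q\ge(1-\gamma)P_0$ and $s\le(1+\gamma)\theta_0$,
  then writing $\KL$ as cross-entropy minus entropy gives
  \begin{align*}
    \KL(q,P')&\ge(1-\gamma)\KL(P_0,P')-o(1),\\
    \KL(s,\theta(P'))&\le(1+\gamma)\KL(P_0,P')/C(P_0)+o(1),
  \end{align*}
  where $o(1)\to0$ as $\gamma\to0$, uniformly in $P'$.
  For a small $\gamma$ this proves \eqref{eq:uniform} for the remaining $P'$.
\end{proof}

\subsection*{Fast exact sampling}

\begin{proposition}\label{prop:block}
  Let $P_0\in\LLL$, $0<\rho<C(P_0)$, and $\epsilon\in(0,1)$.
  There are a neighbourhood $U_0$ of $P_0$ in the set of distributions on $\Omega$
  and, for each large enough $N$, a procedure with the following properties.
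  \begin{itemize}
  \item[(i)]
    For every $a\in H$ and every $a$-source,
    it terminates almost surely and returns $M:=\lfloor\rho N\rfloor$ IID draws from $\theta(a)$.
    The observations that it reads include a designated run of $N$ consecutive ones,
    its \emph{main segment}.
  \item[(ii)]
    If the conditional probabilities of the source are at least $\epsilon$,
    then the following holds with probability $1-O(N^{-0.1})$.
    The main segment starts within $N$ steps and, if its frequencies are in $U_0$,
    the procedure reads at most $(1+\epsilon/3)N$ observations.
  \end{itemize}
\end{proposition}

The plan is to construct, for each $a$, a rule for drawing the output
that would be exact if $a$ were known.
On typical data all these rules will have most of their probability in common.
The common part does not require knowing $a$,
and the rest is sampled by Lemma~\ref{lem:factory}.

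\begin{proof}
  Constants in $O(\cdot)$ depend only on the setting, $P_0$, $\rho$, and $\epsilon$,
  and $N$ is always large.
  Let $P_0=P(a_0,u_0)$, $\alpha:=N^{-0.1}$, $N':=\lceil\sqrt N\rceil$, and $n:=\lceil\kappa N\rceil$.
  By Lemma~\ref{lem:probe}(iii), we can choose $\kappa>0$ so that, for a source as in (ii),
  $n$ probes take at most $\epsilon N/8$ observations
  except with exponentially small probability.

  Take $\psi$ from Lemma~\ref{lem:C}(i).
  Its components are orthogonal to $L_{a_0}$, because $\theta$ does not depend on $u$.
  So $\psi_a:=\Pi_a\psi$ is smooth in $a$, orthogonal to $L_a$, and equal to $\psi$ at $a_0$.
  Set
  \[
    G(a,q):=\theta(a)+\sum_vq(v)\psi_a(v).
  \]
  Differentiating the identity $\sum_vP(a,u_0)(v)\psi_a(v)=0$ gives $\partial_aG(a_0,P_0)=0$.

  It suffices to draw the vector $s$ of frequencies of the $M$ outputs
  from its multinomial distribution $b_a(s)$,
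  and then to arrange the outputs in a uniformly random order.

  \smallskip\noindent\emph{Step 1: the data and the common part.}
  First take $n$ probes, and let $\hat a$ be the average of $e$ over them.
  Then read $N+N'$ observations, which we denote $O_1,\dots,O_{N+N'}$.
  The first $N$ form the main segment; let $q$ be their frequencies.
  Finally take $n$ more probes, with values $e_1,\dots,e_n$ of $e$ and average $\bar e$.
  We condition on $\hat a$,
  and we write $\omega$ for the list of the $N+N'$ observations and the last $n$ probes.

  Let $H_0\subseteq H$ be a small closed ball around $a_0$,
  and let $U$ be a small ball of positive distributions around $P_0$.
  If $\hat a\notin H_0$, draw $s$ from $b_a$ by Lemma~\ref{lem:factory},
  which applies since
  \begin{equation}\label{eq:b-lower}
    b_a(s)\ge(\min\theta(a))^M\ge(\min\mu_a)^M.
  \end{equation}
  Now let $\hat a\in H_0$ and $\Delta:=\partial_aG(\hat a,q)$.
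  Define
  \[
    \xi_i^a:=\frac{\sqrt M}{N}\psi_a(O_i)\quad(1\le i\le N),
    \qquad
    \xi_{N+i}^a:=\frac{\sqrt M}{n}\Delta(e_i-a)\quad(1\le i\le n),
  \]
  and, for $0\le i\le N+n$,
  \[
    t_i^a(s):=\sqrt M(s-\theta(a))-\sum_{j\le i}\xi_j^a,
    \qquad
    \Gamma_i^a:=\Gamma(\theta(a))-\sum_{j\le i}\xi_j^a(\xi_j^a)^\top.
  \]
  By Lemma~\ref{lem:C}(i) and $\partial_aG(a_0,P_0)=0$,
  we can choose $\lambda>0$, $H_0$, and $U$ so that
  $\Gamma_i^{\hat a}\succeq2\lambda I$ for all $i$ whenever $q\in U$.
  We also make $H_0$ and $U$ so small that $\theta(H_0)$ and the closure of $U$
  lie in the interiors of the neighbourhoods in Lemma~\ref{lem:C}(ii).

  Call $\omega$ \emph{good} if
  \begin{itemize}
  \item
    $q\in U$, and $q$ is within $N^{-0.48}$ of a positive element of $L_{\hat a}$;
  \item
    every element of $\Omega$ occurs among the last $N'$ observations;
  \item
    $|\bar e-\hat a|\le N^{-0.48}$, and $|\sum_{j\le i}\xi_j^{\hat a}|\le N^{0.02}$ for all $i$.
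  \end{itemize}
  Let $\SSS$ be the set of possible frequency vectors $s$ with $|s-\theta(\hat a)|\le N^{-0.45}$,
  and let $\phi(\cdot\,;\Gamma)$ be $M^{-k/2}$ times the density of $\mathcal{N}(0,\Gamma)$.
  Set
  \[
    g(s\mid\omega):=(1-2\alpha)\,\phi\bigl(t_{N+n}^{\hat a}(s);\Gamma_{N+n}^{\hat a}\bigr)
  \]
  if $\omega$ is good and $s\in\SSS$, and $g(s\mid\omega):=0$ otherwise.
  For $\lambda I\preceq\Gamma\preceq I$,
  the sum of $\phi(\cdot\,;\Gamma)$ over any shift of the lattice $M^{-1/2}\mathbb{Z}^k$
  is a Riemann sum, equal to $1+O(N^{-1/2})$.
  For good $\omega$, the points $t_{N+n}^{\hat a}(s)$, $s\in\SSS$,
  include all points of such a lattice in a ball around 0 with radius of order $N^{0.05}$.
  Therefore,
  \begin{equation}\label{eq:g-sum}
    1-3\alpha\le\sum_sg(s\mid\omega)\le1-\alpha
    \qquad\text{for good }\omega.
  \end{equation}

  Say that a function of $\omega$ has \emph{$a$-mean} $c$ if it equals $c+\sum_iD_i$,
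  where $D_i$ depends only on the first $i$ items of $\omega$
  and, as a function of the $i$th item,
  is orthogonal to $L_a$ (for an observation) or has mean zero under $\mu_a$ (for a probe).
  Its expectation is then $c$ for every $a$-source.
  A family $K(\cdot\mid\omega)$ of distributions is \emph{$a$-fair}
  if $K(s\mid\cdot)$ has $a$-mean $b_a(s)$ for each $s$.

  Suppose functions $m(s\mid\cdot)\ge0$ satisfy $\sum_sm(s\mid\omega)\le1$
  and have $a$-means $\bar m(s)\le b_a(s)$ with $\sum_s\bar m(s)<1$.
  Then their \emph{completion}
  \begin{equation}\label{eq:completion}
    m(s\mid\omega)
    +
    \Bigl(1-\sum_{s'}m(s'\mid\omega)\Bigr)
    \frac{b_a(s)-\bar m(s)}{1-\sum_{s'}\bar m(s')}
  \end{equation}
  is $a$-fair and dominates $m$.
  Steps 2 and 3 show that for every $a\in H$ there is an $a$-fair $K\ge g$.

  \smallskip\noindent\emph{Step 2: the case $|a-\hat a|\le N^{-0.4}$.}
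  We use a pathwise form of Lindeberg's method,
  as in game-theoretic central limit theorems \cite{ShaferVovk}.
  Let $\tau$ be the first $i$ at which $|\sum_{j\le i}\xi_j^{\hat a}|>N^{0.02}$
  or $\Gamma_i^{\hat a}\not\succeq2\lambda I$,
  with $\tau:=N+n$ if there is no such $i$.
  For good $\omega$, $\tau=N+n$.
  We have $\xi_i^a=O(N^{-0.5})$ and $\xi_i^a-\xi_i^{\hat a}=O(N^{-0.9})$.
  Hence, for all $\omega$, $i\le\tau$, and $s\in\SSS$,
  \begin{equation}\label{eq:near}
    t_i^a(s)=O(N^{0.1}),
    \qquad
    \Gamma_i^a=\Gamma_i^{\hat a}+O(N^{-0.4})\succeq\lambda I.
  \end{equation}
  Set $m(s\mid\omega):=0$ for $s\notin\SSS$ and, for $s\in\SSS$,
  \[
    m(s\mid\omega):=(1-\alpha)\,b_a(s)\prod_{i=1}^{\tau}(1+\beta_i),
    \qquad
    \beta_i:=t_{i-1}^a(s)^\top(\Gamma_{i-1}^a)^{-1}\xi_i^a=O(N^{-0.4}).
  \]
  This function is positive and has $a$-mean $(1-\alpha)b_a(s)$,
  since $\Delta$ is known before the last $n$ probes are taken.
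  Let $\gamma_i:=(\xi_i^a)^\top(\Gamma_{i-1}^a)^{-1}\xi_i^a=O(N^{-1})$.
  The formulas for the inverse and determinant of a rank-one update give
  \[
    \ln\frac{\phi(t_i^a(s);\Gamma_i^a)}{\phi(t_{i-1}^a(s);\Gamma_{i-1}^a)}
    =
    -\frac{\ln(1-\gamma_i)}{2}+\beta_i-\frac{\gamma_i}{2}-\frac{(\beta_i-\gamma_i)^2}{2(1-\gamma_i)}
    =
    \ln(1+\beta_i)+O(N^{-1.2}).
  \]
  Stirling's formula gives $b_a(s)=(1+O(N^{-0.2}))\,\phi(t_0^a(s);\Gamma_0^a)$.
  So, for all $\omega$ and $s\in\SSS$,
  \begin{equation}\label{eq:m}
    m(s\mid\omega)=(1-\alpha)(1+O(N^{-0.2}))\,\phi(t_\tau^a(s);\Gamma_\tau^a).
  \end{equation}
  In particular, $\sum_sm(s\mid\omega)\le1$.

  Now let $\omega$ be good and $s\in\SSS$.
  By the choice of $\Delta$, the function
  \[
    a\mapsto t_{N+n}^a(s)=\sqrt M\bigl(s-G(a,q)-\Delta(\bar e-a)\bigr)
  \]
  has zero derivative at $\hat a$.
  So $t_{N+n}^a(s)=t_{N+n}^{\hat a}(s)+O(N^{-0.3})$, where $t_{N+n}^{\hat a}(s)=O(N^{0.05})$.
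  Together with \eqref{eq:near}, this shows that replacing $a$ by $\hat a$
  changes the last factor in \eqref{eq:m} by a factor of $1+O(N^{-0.25})$.
  Hence $m\ge g$, and the completion of $m$ is the required $K$.

  \smallskip\noindent\emph{Step 3: the case $|a-\hat a|>N^{-0.4}$.}
  Here good data are strong evidence against $a$, and we bet on this evidence.
  For each possible frequency vector $q'\in U$ of $N$ observations,
  let $P^{q'}$ minimize $\KL(q',\cdot)$ over the distributions in $L_a$.
  (This is the reverse information projection; cf.\ \cite{Grunwald}.)
  It is positive, so it belongs to $\LLL$,
  and the first-order condition says that $f-1$ is orthogonal to $L_a$, where $f:=q'/P^{q'}$.
  Let $F:=\max f\ge1$.

  Start with capital $b_*:=\min_{s\in\SSS}b_a(s)$.
  In the main segment, multiply the capital by $f(O_i)$ if it is at most $1/F$,
  and leave it unchanged otherwise; it never exceeds 1.
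  If it exceeds $1/F$ at the end of the main segment,
  add $(f(O_i)-1)/(FN')$ for each of the next $N'$ observations.
  The final capital lies in $[0,2]$ and has $a$-mean $b_*$.

  Suppose the observations are part of a good $\omega$, and take $q'=q$.
  If the capital exceeds $1/F$ at the end of the main segment,
  the final capital is at least $1/N'$,
  since a maximizer of $f$ occurs among the last $N'$ observations.
  Otherwise, the final capital is $b_*\exp(N\KL(q,P^q))$.
  For each $s\in\SSS$, the standard bound for multinomial probabilities
  and \eqref{eq:uniform} with $P_1\in L_{\hat a}$ give
  \begin{align*}
    b_a(s)&\ge(M+1)^{-|\mathbf{Y}|}\exp(-M\KL(s,\theta(a))),\\
    M\KL(s,\theta(a))&\le N\KL(q,P^q)+O(N^{0.1}).
  \end{align*}
  So in both cases the final capital is at least $\exp(-O(N^{0.1}))$, uniformly in $a$.

  For $s\in\SSS$, let $m(s\mid\omega)$ be the average of the final capitals over $q'$,
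  divided by $2|\SSS|$; for other $s$, let it be 0.
  Its completion $p(s\mid\omega)$ is $a$-fair and depends only on the observations.
  There are polynomially many $q'$ and $s$.
  So $p(s\mid\omega)\ge\exp(-O(N^{0.1}))$
  if $s\in\SSS$ and the observations are part of a good $\omega$.

  Let $\bar g(s\mid\omega)$ be the mean of $g(s\mid\omega)$
  over IID probes from $\mu_a$, the observations being fixed.
  It vanishes unless $s\in\SSS$ and the observations are part of a good $\omega$.
  A good $\omega$ has $|\bar e-a|\ge N^{-0.4}/2$,
  so Hoeffding's inequality gives $\bar g\le\exp(-cN^{0.2})$ for a constant $c>0$.
  Therefore, $\bar g\le p$.
  Now apply \eqref{eq:completion} with $g$, $\bar g$, and $p$ in place of $m$, $\bar m$, and $b_a$.
  The result $K\ge g$ is a distribution whose mean over the probes is $p$,
  and so it is $a$-fair.

  \smallskip\noindent\emph{Step 4: drawing $s$.}
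  We first make the dependence on $a$ continuous.
  Fix $a_1\in H$ and an $a_1$-fair $K\ge g$, and write
  \[
    (1-\alpha)K(s\mid\cdot)+\alpha b_{a_1}(s)=b_{a_1}(s)+\sum_iD_{i,s}
  \]
  as in the definition of the $a_1$-mean.
  The $D_{i,s}$ are the martingale differences of the left-hand side
  when the items are independent, with a positive law in $L_{a_1}$ or with law $\mu_{a_1}$.
  Hence $\sum_sD_{i,s}=0$.
  On the right-hand side, replace $b_{a_1}$ by $b_a$
  and apply to $D_{i,s}$, as a function of the $i$th item,
  the projection $\Pi_a$ (for an observation) or centring under $\mu_a$ (for a probe).
  The result is continuous in $a$, has $a$-mean $b_a(s)$, sums to 1 over $s$,
  and is unchanged at $a=a_1$.
  There are finitely many $\omega$,
  so for $a$ near $a_1$ it is at least $(1-\alpha)g+\alpha b_a/2$.
  A partition of unity on $H$ now gives $a$-fair $K_a$, continuous in $a\in H$, with
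  \[
    K_a(s\mid\omega)\ge(1-\alpha)g(s\mid\omega)+\alpha b_a(s)/2.
  \]

  Having seen $\omega$, the procedure selects each $s$ with probability $(1-\alpha)g(s\mid\omega)$.
  With the remaining probability it uses new probes to draw $s$ from
  \[
    \Phi_a(s):=
    \frac{K_a(s\mid\omega)-(1-\alpha)g(s\mid\omega)}{1-(1-\alpha)\sum_{s'}g(s'\mid\omega)}
    \ge\frac{\alpha}{2}\,b_a(s).
  \]
  This is possible by Lemma~\ref{lem:factory} and \eqref{eq:b-lower}.
  Given the past up to the end of $\omega$, the distribution of $s$ is $K_a(\cdot\mid\omega)$.
  Since $K_a$ is $a$-fair, $s$ has distribution $b_a$.
  This proves (i).

  \smallskip\noindent\emph{Step 5: the running time.}
  Let the source be as in (ii), with parameter $a$,
  and let $P_j\in L_a$ be the conditional law of $O_j$.
  By the maximal Hoeffding--Azuma inequality,
  except with probability $O(\exp(-cN^{0.02}))$,
  all partial sums of $1_{\{O_j=\cdot\}}-P_j$ over the main segment
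  and of $e-a$ over each batch of probes have norm at most $N^{0.51}$.
  With a similar exception, each batch takes at most $\epsilon N/8$ observations
  and all elements of $\Omega$ occur among the last $N'$ observations.

  Suppose all this holds and $q$ lies in a small enough neighbourhood $U_0\subseteq U$ of $P_0$.
  The average $P(a,\bar u)$ of $P_1,\dots,P_N$ is within $N^{-0.49}$ of $q$.
  By Lemma~\ref{lem:param}, $(a,\bar u)$ is close to $(a_0,u_0)$.
  Since $\hat a-a=O(N^{-0.49})$, we have $\hat a\in H_0$,
  and both $q-P(\hat a,\bar u)$ and $\bar e-\hat a$ are $O(N^{-0.49})$.
  As $\psi_a$ is orthogonal to each $P_j$, the partial sums of $\xi_j^a$ are $O(N^{0.01})$,
  and so are those of $\xi_j^{\hat a}$.
  Thus $\omega$ is good.
  By \eqref{eq:g-sum}, with probability at least $1-4\alpha$ no new probes are needed,
  and then the procedure reads at most $N+N'+\epsilon N/4$ observations.
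\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
  For each $P_0\in\LLL$, apply Proposition~\ref{prop:block} with $\rho:=(1-\epsilon/4)C(P_0)$.
  Choose $\delta>0$ so that the ball of radius $2\delta$ around $P_0$ lies in $U_0$
  and $\rho\ge(1-\epsilon/2)C(P)$ for all $P\in\LLL$ in this ball;
  this is possible by upper semicontinuity.
  Countably many of the open balls of radius $\delta$ cover $\LLL$.
  Denote their centres and radii by $P^j$ and $\delta_j$.

  The emulator works in rounds.
  Suppose $t$ observations have been read, and set $N:=\lfloor\epsilon t/8\rfloor$.
  Find the smallest $j$ such that the current frequencies are at distance less than $\delta_j$ from $P^j$
  and $N$ is large enough for the $j$th procedure, and run that procedure.
  If there is no such $j$, output one draw from $\theta(a)$ by Lemma~\ref{lem:factory}.
  Each round terminates almost surely,
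  its number of outputs is positive and known at its start,
  and these outputs are IID with distribution $\theta(a)$ given the past.
  So the emulator is exact.

  Let the conditional probabilities of the source be at least $\epsilon$.
  The values of $N$ in successive uses of the $j$th procedure grow at least geometrically.
  By the Borel--Cantelli lemma, almost surely,
  for each $j$ the event in Proposition~\ref{prop:block}(ii) fails only finitely often.
  Also, the difference between the frequencies and the average conditional law
  tends to zero almost surely.

  Suppose that both statements hold and that the frequencies converge to $P$.
  Then $P\in L_a$ and $P\ge\epsilon$, so $P\in\LLL$ and $|P-P^J|<\delta_J$ for some $J$.
  From some round on, the emulator only runs procedures
  with $j\le J$ and $|P-P^j|\le\delta_j$.
  Their main segments start by time $2t$ and have length $\lfloor\epsilon t/8\rfloor$,
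  so the frequencies in these segments also converge to $P$.
  Therefore, from some round on, each round reads at most $(1+\epsilon/3)N$ observations
  and yields at least $(1-\epsilon/2)C(P)N-1$ outputs.
  The unfinished round accounts for at most a fraction $\epsilon/6$ of the observations read.
  The lower limit of the rate is thus at least
  $(1-\epsilon/2)(1-\epsilon/3)(1-\epsilon/6)C(P)\ge(1-\epsilon)C(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Kish}]
  Here $\LLL$ consists of all positive distributions.
  Let $p_z:=P(z)$, $\pi_z:=P(\tilde x\mid z)$, $h:=(\sum_zp_z/\pi_z)^{-1}$,
  and $f(t):=-\frac12\ln(1-t^2)$.
  For an alternative $P'$, write $P'(z)=p'_z$, $P'(Y=1\mid\tilde x,z)=(1+t_z)/2$,
  and $\tau:=\sum_zp'_zt_z$.
  It is optimal to leave the other conditional probabilities unchanged,
  and so $C(P)$ is the infimum of
  \[
    \Bigl(\KL(p,p')+\sum_zp_z\pi_zf(t_z)\Bigr)\Big/f(\tau).
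  \]
  Taking $p'=p$, $t_z=\tau h/\pi_z$, and $\tau\to0$ gives $C(P)\le h$.

  For the opposite inequality we may assume $\tau>0$.
  Let $\lambda:=h\tau/(1-(1-h)\tau^2)\in(0,1)$ and, for $\pi\in(0,1]$,
  \[
    \Lambda(1/\pi):=\max_{|t|<1}\{-\pi f(t)-\ln(1-\lambda t)\}.
  \]
  The maximum is attained at the unique root $t\in[\lambda,1)$
  of $\lambda(1-t^2)=\pi t(1-\lambda t)$.
  This root increases with $1/\pi$ and equals $\tau$ for $\pi=h$.
  We have
  \[
    \Lambda'(1/\pi)=\pi^2f(t)=\frac{\lambda^2(1-t^2)^2f(t)}{t^2(1-\lambda t)^2}.
  \]
  The logarithmic derivative of the last expression in $t$ is
  \[
    -\frac{4t}{1-t^2}+\left(\frac{f'(t)}{f(t)}-\frac2t\right)+\frac{2\lambda}{1-\lambda t}.
  \]
  Since $f(t)\ge t^2/2$ and $\lambda\le t$, each of the last two terms is at most $2t/(1-t^2)$.
  So $\Lambda$ is concave.
  Two applications of Jensen's inequality give
  \begin{align*}
    \KL(p,p')+\sum_zp_z\pi_zf(t_z)
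    &\ge
    \sum_zp_z\ln\frac{p_z}{p'_z(1-\lambda t_z)}-\sum_zp_z\Lambda(1/\pi_z)\\
    &\ge
    -\ln(1-\lambda\tau)-\Lambda(1/h)
    =
    hf(\tau).
    \qedhere
  \end{align*}
\end{proof}

\section{Proofs for Sects.~\ref{sec:necessity}--\ref{sec:applications}}
\label{app:2}

The following lemma shows that exactness constrains an emulator
on all of $L_a$, including the part of $L_a$ outside $\PPP$.

\begin{lemma}\label{lem:linear}
  Let $a\in H$, and run an exact emulator on any process
  whose conditional laws given the previous observations lie in $L_a$.
  For all $y_1,\dots,y_m\in\mathbf{Y}$,
  the probability that the output begins with $y_1,\dots,y_m$
  is at most $\prod_i\theta(a)(y_i)$.
\end{lemma}

\begin{proof}
  Take the model from Lemma~\ref{lem:open}, with law $P^*:=P(a,u_0)$.
  For a finite sequence $o$ of observations,
  let $\varphi(o)$ be the probability that the output begins with $y_1,\dots,y_m$
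  when the emulator is given $o$ followed by IID observations from $P^*$.
  By exactness, $\varphi(\emptyset)=\prod_i\theta(a)(y_i)$.

  Fix $o$ and $u$ close to $u_0$.
  Let the decision maker always use the mechanisms of the model, with one exception:
  when the observations so far are exactly $o$,
  the next one is generated from $P(a,u)$.
  This is a regular source,
  so the exception does not change the probability of our event.
  Since $o$ has positive probability,
  \[
    \sum_vP(a,u)(v)\,\varphi(o,v)=\sum_vP^*(v)\,\varphi(o,v)=\varphi(o).
  \]
  The left-hand side is affine in $u$, and so this equality holds for all $u$.
  Thus $\varphi(O_1,\dots,O_N)$ is a martingale for the given process.
  It dominates the conditional probability, given $O_1,\dots,O_N$,
  that the output produced by step $N$ begins with $y_1,\dots,y_m$.
  Take expectations and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
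  Sum the inequality of Lemma~\ref{lem:linear}
  over the elements of $\mathcal{B}$ that have no proper prefix in $\mathcal{B}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
  Let $\theta:=\theta(P)$.
  Fix $\gamma>0$ and $P'\in\LLL$ with $\theta':=\theta(P')\ne\theta$, and set $I:=\KL(P,P')$.
  Let $E_N$ be the event that the output produced by step $N$
  has a prefix $y_1,\dots,y_m$ with
  \[
    \sum_{i=1}^m\ln\frac{\theta(y_i)}{\theta'(y_i)}\ge N(I+2\gamma).
  \]
  Sum the inequality of Lemma~\ref{lem:linear} over the minimal such prefixes.
  Their total probability under IID sampling from $\theta$ is at most 1,
  so $E_N$ has probability at most $\exp(-N(I+2\gamma))$ for IID observations from $P'$.
  For IID observations from $P$, the probability of
  \[
    E_N\cap\Bigl\{\sum_{n=1}^N\ln\frac{P(O_n)}{P'(O_n)}\le N(I+\gamma)\Bigr\}
  \]
  is therefore at most $\exp(-N\gamma)$.
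  By the Borel--Cantelli lemma and the strong law of large numbers,
  almost surely only finitely many $E_N$ occur.
  The strong law applied to the output now gives
  $\limsup_N(M_N/N)\KL(\theta,\theta')\le I+2\gamma$.
  It remains to let $\gamma\to0$ and let $P'$ run over a sequence
  approaching the infimum in \eqref{eq:C}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
  (a)
  We show that $\LLL=\PPP$.
  Without hidden variables, all districts are singletons,
  and (K1)--(K3) say that $P$ is a product of mechanisms.
  In the front-door graph, every positive $P$ is the law of a model.
  Indeed, give the hidden variable the domain of $X$,
  let $P(h\mid x)$ be a positive stochastic matrix close to the identity,
  and solve $\sum_hP(h\mid x)P(y\mid z,h)=P(y\mid x,z)$ for $P(y\mid z,h)$.
  The solution is a positive mechanism,
  and Bayes's formula gives $P(h)$ and $P(x\mid h)$.

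  (b)
  Let $\epsilon,\eta\in(0,1/2)$, and let $P$ be the law of the following model
  for Figure~\ref{fig:napkin}, in which $U'$ is not used.
  The variable $U$ is a fair bit, and $W=(W_1,W_2)$,
  where $W_1$ is an independent fair bit and $W_2$ is $U$ flipped with probability $\eta$.
  The variable $Z$ is $W_1$ flipped with probability $\epsilon$.
  The decision is $\tilde x$ with probability $1-\eta$, independently of its parents.
  The outcome $Y$ is $U$ flipped with probability $\eta$.
  The effect $\theta$ is uniform on $\{0,1\}$.

  Define $P'$ by changing $P$ in one respect:
  given any $W$ and $Z$ with $Z\ne W_1$, and $X=\tilde x$, let $Y=1$ with probability $3/4$.
  For the napkin graph, the only constraint that (K1)--(K3) impose on a positive distribution
  is that the right-hand side of \eqref{eq:napkin} does not depend on $z$,
  for either value of the decision.
  The distribution $P'$ satisfies it:
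  for $y=1$ the value is $5/8$ for the decision $\tilde x$ and $1/2$ for the other decision.
  The stable kernels of $P'$ are determined by $P'(w)$, $P'(z\mid w)$, and these two numbers,
  and they are the stable kernels of a model that does not use the hidden variables.
  So $P'\in\LLL$.
  Since $\KL(P,P')\le\epsilon\ln4$ and $\KL(\theta,\theta(P'))=-\frac12\ln\frac{15}{16}\ge\frac1{32}$,
  we obtain $C(P)\le45\epsilon$ for all $\eta$.

  Fix $\epsilon<\gamma/45$.
  It remains to show that $C_0(P)\ge1-o(1)$ as $\eta\to0$.
  Now let $P'$ be any element of $\PPP$, and set $\theta':=\theta(P')$,
  $I:=\KL(P,P')$, and $J:=\KL(\theta,\theta')$.
  We need $I\ge(1-o(1))J$ uniformly in $P'$.

  Every model satisfies $P'(\tilde x,y)\le\theta'(y)$,
  since $P'(\tilde x,y\mid U)\le P'(y\mid\tilde x,U)$.
  Coarsening $\Omega$ to the events $\{X=\tilde x,Y=y\}$, $y\in\{0,1\}$, and $\{X\ne\tilde x\}$,
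  we get
  \[
    I\ge(1-\eta)J+(1-\eta)\ln(1-\eta)+\eta\ln\eta.
  \]
  This settles the case $J\ge\sqrt\eta$.
  So we may assume $I<J<\sqrt\eta$.
  Then $P$ and $P'$ are both within $o(1)$ of $P^0:=\lim_{\eta\to0}P$.

  Call $v\in\Omega$ \emph{rare} if it has $X\ne\tilde x$ or $Y\ne W_2$;
  then $P(v)=O(\eta)$.
  Since $\sum_v(\sqrt{P'(v)}-\sqrt{P(v)})^2\le I$,
  we have $P'(v)-P(v)=O(\sqrt I)$ for all $v$
  and $P'(v)-P(v)=O(\sqrt{\eta I}+I)$ for rare $v$.
  Let $r$ be the function of a distribution given by the right-hand side of \eqref{eq:napkin},
  with $y=1$ and $z=0$, minus the probability of $Y=1$.
  Extend it to a neighbourhood of $P^0$ in $\R^\Omega$ by first normalizing its argument.
  It is smooth there, because all denominators in \eqref{eq:napkin} are positive at $P^0$.
  It vanishes when all rare coordinates vanish,
  since then both terms equal the probability of $W_2=1$.
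  So, on the segment from $P$ to $P'$,
  its partial derivatives are $O(1)$ in the rare coordinates and $O(\eta+I)$ in the others.
  As $r(P)=0$,
  \[
    r(P')=O\bigl(\sqrt{\eta I}+I\bigr)=o\bigl(\sqrt I\bigr).
  \]
  By Pinsker's inequality,
  \[
    |\theta'(1)-1/2|\le|P'(Y=1)-1/2|+|r(P')|\le(1+o(1))\sqrt{I/2}.
  \]
  Therefore, $J=-\frac12\ln\bigl(1-4(\theta'(1)-1/2)^2\bigr)\le(1+o(1))I$.
\end{proof}

\end{document}
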